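\documentclass[a4paper,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{enumerate}
\usepackage[numbers]{natbib}
\usepackage[breaklinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{defn}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\bigO}{\mathcal{O}}
\newcommand{\agents}{\mathcal{N}}
\newcommand{\items}{\mathcal{I}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\allowdisplaybreaks

\begin{document}
\title{From Ex-Ante Envy-Freeness to\\ Approximate Interim Envy-Freeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A lottery over allocations is {\em interim envy-free} (iEF) if no agent, after seeing her own bundle, expects another agent's bundle to be better. We show that, for additive valuations, ex-ante envy-freeness can be converted into an approximate form of iEF at the cost of a little waste. Suppose that there are $n$ agents and that item values lie in $[-1,1]$. We prove that every fractional allocation that leaves an $\epsilon$ fraction of each item unassigned is implemented by a lottery with the following property: whichever bundle an agent receives, her conditional expected value for {\em every} agent's bundle is within $\bigO(\epsilon^{-2}\log^3(n/\epsilon))$ of its ex-ante value. Hence, for fixed $\epsilon$ and with free disposal, every ex-ante envy-free mechanism can be made iEF up to polylogarithmically many items, while keeping its incentives and a $1-\epsilon$ fraction of each agent's expected value. For equal division, we obtain constant error without waste. This gives a truthful-in-expectation mechanism that is iEF up to a constant number of goods, even if each bundle is shared by a group of bounded size. Neither implementation result has an ex-post counterpart: implementing equal division can force ex-post envy $\Omega(\sqrt n)$, even if half of each item is discarded.
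\end{abstract}

\section{Introduction}
When indivisible items have to be distributed without money, a lottery is often the only way to treat the participants equally. Such lotteries are usually designed in two steps. One first chooses a fractional allocation, which gives the probability with which each agent receives each item. For additive valuations, these probabilities determine expected welfare, incentives, and ex-ante envy. One then {\em implements} the fractional allocation as a distribution over deterministic allocations. The standard tool is the Birkhoff--von Neumann theorem~\cite{B46}, in the form given by Budish, Che, Kojima, and Milgrom~\cite{BCKM13}. It keeps each agent's value for her own bundle within about one item of its expectation, but it does not control her value for the bundles of the others.

Envy depends on these other values. Following Palfrey and Srivastava~\cite{PS87}, Caragiannis, Kanellopoulos, and Kyropoulou~\cite{CKK25} proposed to measure it when an agent knows the lottery and has seen her own bundle, but nothing else. A lottery is {\em interim envy-free} (iEF) if, at this point, no agent ever expects someone else to hold a better bundle. The notion is much stronger than ex-ante envy-freeness. For example, if all items are allocated, it forces every outcome to be proportional. It also depends on more than the fractional allocation.

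\begin{example}
There are four agents and four items $a$, $b$, $c$, $d$. Agent $1$ has values $1/2$, $1/2$, $1$, $0$ for them. The other agents have value $1/2$ for every item. Agents $1$ and $2$ toss a coin to decide which of them gets $a$ and which gets $b$. Agents $3$ and $4$ do the same for $c$ and $d$. If one coin is used for both decisions, agent $1$ can tell from her own item who holds $c$, and envies that agent. If the two coins are independent, the fractional allocation is the same and the lottery is iEF.
\end{example}

This raises a basic question. Does interim envy-freeness seriously restrict the ex-ante envy-free outcomes that a designer can achieve, or is it mostly a matter of implementing them well? Some error is unavoidable, as an instance with a single item shows. The two usual methods do not keep it small. If items are assigned independently, an agent may get nothing although her expected value is large. If a decomposition with small support is used, her bundle may reveal the entire allocation, and then interim envy is the same as ex-post envy.

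\subsection{Overview and significance of the results}
We show that, up to a few items and a small amount of waste, iEF is a matter of implementation. In this overview, there are $n$ agents with additive valuations, scaled so that item values lie in $[-1,1]$. An error of $c$ thus corresponds to $c$ items of the largest value. The number of items is arbitrary. An implementation has {\em interim error} at most $c$ if seeing her own bundle never moves an agent's expected value for any bundle, including her own, by more than $c$.

Our main result (Theorem~\ref{thm:main}) is an interim version of the Birkhoff--von Neumann theorem:
\begin{quote}
\em Every fractional allocation that assigns at most a $1-\epsilon$ fraction of each item has an implementation with interim error $\bigO(\epsilon^{-2}\log^3(n/\epsilon))$.
\end{quote}
The assignment probabilities are matched exactly, and the bound holds for every bundle in the support, however unlikely. The lottery can be sampled in polynomial time up to total variation distance $\delta$, at the price of an extra factor $1/\delta$ inside the logarithm.

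The theorem gives a general reduction from interim to ex-ante fairness when items may be discarded (Section~\ref{sec:apps}). Any ex-ante envy-free mechanism can be scaled by $1-\epsilon$ and implemented so that interim envy obeys the bound above. Truthfulness in expectation is preserved. In particular, this guarantee is compatible with truthfulness and with giving every agent a $(1-\epsilon)/e$ fraction of her value in the fractional allocation of goods that maximizes Nash welfare (Corollary~\ref{cor:mech}). Welfare maximization subject to iEF, which is studied in~\cite{CKK25} for matching instances, reduces approximately to a small linear program for any number of items (Corollary~\ref{cor:welfare}).

For equal division, where each agent gets each item with probability $1/n$, a simpler construction has constant interim error and wastes nothing (Theorem~\ref{thm:equal}). It yields a polynomial-time truthful-in-expectation mechanism that allocates all goods and is iEF up to adding a constant number of goods (Corollary~\ref{cor:goods}). If each bundle is shared by a group of $d$ people, the bound is $\bigO(\sqrt d)$, regardless of the number of groups.

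These bounds rely on the limited information of the agents. We prove that every implementation of equal division may have ex-post envy $\Omega(\sqrt n)$, and that discarding a constant fraction of each item does not help (Theorem~\ref{thm:lower}). So, the worst-case envy of the best implementation of equal division is $0$ ex ante, $\Theta(1)$ at the interim stage, and $\Omega(\sqrt n)$ ex post.

\subsection{Further related work}
The closest work is~\cite{CKK25}, which relates exact iEF to other fairness notions, bounds its price, and extends it to payments.\footnote{That paper also states a polynomial-time algorithm for matching instances. Its subroutine maximizes arbitrary weights over the pairs of edges of a perfect matching. As this contains the NP-hard quadratic assignment problem~\cite{SG76}, we do not rely on that statement.} The additive relaxation that we use appears there in the setting with payments. Work on ``best-of-both-worlds'' fairness~\cite{AFSV24,BEF22} obtains ex-post guarantees either on an agent's own value, or on envy for particular fractional allocations. Akbarpour and Nikzad~\cite{AN20} implement arbitrary fractional allocations so that additional linear constraints hold approximately with high probability. Their errors are those of concentration inequalities and grow with the size of the constraint. Kawase et al.~\cite{KSSY26} study how the decomposition of a random assignment affects the probability of ex-post envy. We are not aware of an earlier implementation theorem that controls an agent's conditional values for the other bundles.

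Bu and Tao~\cite{BT24} give truthful-in-expectation mechanisms that are ex-post envy-free up to a number of goods that grows polynomially with $n$. They also show that equal division cannot always be implemented with allocations that are envy-free up to one good. Share-based guarantees for truthful mechanisms appear in~\cite{BFM26,MTW26}. For groups, Manurangsi and Suksompong~\cite{MS22} bound envy by the square root of the total number of people, using discrepancy theory. Building on~\cite{MM25}, Dupr\'e la Tour~\cite{D26} shows that this is tight even for couples. Theorem~\ref{thm:equal} removes the dependence on the number of groups at the interim stage. The techniques that we borrow are credited where they are used.

\section{Preliminaries}\label{sec:prelim}
There is a set $\agents$ of $n\geq 2$ agents and a set $\items$ of $m$ items. Agent $i$ has an additive valuation $v_i(S)=\sum_{g\in S}v_i(g)$. Unless stated otherwise, $v_i(g)\in[-1,1]$. For a vector $z\in\mathbb{R}^{\items}$, we write $v_i(z)=\sum_g v_i(g)z_g$.

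An {\em allocation} $A=(A_1,\dots,A_n)$ is a tuple of disjoint bundles. It is {\em complete} if the bundles cover $\items$. Unlike~\cite{CKK25}, we also allow allocations that are not complete. A {\em fractional allocation} is a non-negative matrix $\x=(x_{kg})$ with $\sum_k x_{kg}\leq 1$ for every item $g$. Its $k$-th row is denoted by $x_k$. It has {\em slack} $\epsilon$ if $\sum_k x_{kg}\leq 1-\epsilon$ for every $g$, and it is {\em envy-free} if $v_i(x_i)\geq v_i(x_k)$ for all $i,k$. In algorithmic statements, inputs are rational and running times are expected running times.

\subsection*{Implementations and their interim error}
A lottery over allocations {\em implements} $\x$ if $\Pr[g\in A_k]=x_{kg}$ for all $k$ and $g$. It is {\em ex-ante envy-free} if this $\x$ is envy-free. It is {\em $c$-iEF} if
\[
v_i(S)\geq \E[v_i(A_k)\mid A_i=S]-c
\]
for all agents $i,k$ and all bundles $S$ with $\Pr[A_i=S]>0$. The case $c=0$ is iEF.

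\begin{defn}
An implementation of $\x$ has {\em interim error} at most $c$ if
\[
\bigl|\E[v_i(A_k)\mid A_i=S]-v_i(x_k)\bigr|\leq c
\]
for all agents $i,k$, including $k=i$, and all bundles $S$ with $\Pr[A_i=S]>0$.
\end{defn}

For $k=i$, this says that $|v_i(A_i)-v_i(x_i)|\leq c$ in every outcome. If $\x$ is envy-free, such a lottery is $2c$-iEF. If $v_i(x_i)\geq v_i(x_k)+2c$ for all $k\neq i$, it is exactly iEF.

In bounding the interim error, we may tell an agent more than her bundle. Indeed, if the bound holds conditionally on every value of a random variable that determines $A_i$, then it holds conditionally on $A_i$ by averaging.

A single agent will round a vector $z\in[0,1]^{\items}$ by {\em systematic sampling}~\cite{M49}. Number the items $g_1,\dots,g_m$ in non-increasing order of her valuation $v$, and let $s_j=z_{g_1}+\dots+z_{g_j}$, with $s_0=0$. Draw $U$ uniformly from $[0,1)$, and let $S(z)$ contain $g_j$ if $\lfloor s_j+U\rfloor>\lfloor s_{j-1}+U\rfloor$.

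\begin{lemma}\label{lem:systematic}
The set $S(z)$ contains each item $g$ with probability $z_g$, and $|v(S(z))-v(z)|\leq 3$ always. If $z'\in[0,1]^{\items}$ is rounded with the same $U$, then $\Pr[S(z)\neq S(z')]\leq m\|z-z'\|_1$.
\end{lemma}
\begin{proof}
The difference $\lfloor s_j+U\rfloor-\lfloor s_{j-1}+U\rfloor$ is $0$ or $1$ and has mean $s_j-s_{j-1}$. Let $e_j=\lfloor s_j+U\rfloor-s_j\in[-1,1]$. Summation by parts gives
\[
v(S(z))-v(z)=\sum_{j<m}\bigl(v(g_j)-v(g_{j+1})\bigr)e_j+v(g_m)e_m,
\]
which is at most $2+1$ in absolute value. The last claim follows by a union bound over $j$, since $\Pr[\lfloor s+U\rfloor\neq\lfloor s'+U\rfloor]\leq|s-s'|$.
\end{proof}

\section{Interim vs.\ ex-post envy under equal division}\label{sec:equal}
We begin with the fractional allocation $x_{kg}=1/n$. Here we allow each agent to have up to $d$ valuations. One can think of the agent as a group whose members share a bundle and value it differently.

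\begin{theorem}\label{thm:equal}
Suppose that each agent has at most $d$ additive valuations with item values in $[-1,1]$. Equal division is implemented by a lottery over complete allocations in which
\[
\bigl|\E[v(A_k)\mid A_i=S]-v(\items)/n\bigr|=\bigO(\sqrt d)
\]
for all agents $i,k$, every valuation $v$ of agent $i$, and every bundle $S$ that $i$ can get. The hidden constant is absolute, and the lottery can be sampled in polynomial time.
\end{theorem}

We use Spencer's theorem~\cite{S85}: there is a constant $K_0$ such that, for any $r$ valuations with item values in $[-1,1]$ on any number of items, some vector $\chi$ of signs $\pm1$ has $|v(\chi)|\leq K_0\sqrt r$ for each of them. Such a vector can be found in polynomial time~\cite{LM15}. The next lemma is a standard consequence (see~\cite{LSV86,D06}).

\begin{lemma}\label{lem:split}
Let $K=K_0+1$. Given $t\in[0,1]$ and $r$ valuations with item values in $[-1,1]$ on a set $P$, one can sample in polynomial time a set $P'\subseteq P$ that contains each item with probability $t$ and always satisfies $|v(P')-t\,v(P)|\leq K\sqrt r$ for each of the valuations.
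\end{lemma}
\begin{proof}
Start from the vector with all entries equal to $t$, and let $\ell\geq 0$ be the smallest integer with $2^\ell\geq|P|$. Round each entry at random to a neighboring multiple of $2^{-\ell}$, preserving its mean. This changes each value by at most $1$. Then, for $j=\ell,\dots,1$, apply Spencer's theorem to the entries that are odd multiples of $2^{-j}$, and add to them either $2^{-j}\chi$ or $-2^{-j}\chi$, according to a fair coin. Each step preserves the mean and leaves multiples of $2^{-j+1}$ in $[0,1]$. The final vector is binary, and these steps change each value by at most $K_0\sqrt r\sum_j2^{-j}\leq K_0\sqrt r$.
\end{proof}

We now split the items recursively, as Doerr and Srivastav~\cite{DS03} do for multicolor discrepancy. The difference is that an agent's constraints are dropped in every branch that does not contain her.

\begin{proof}[Proof of Theorem~\ref{thm:equal}]
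Fix a binary tree whose nodes are sets of agents. The root is $\agents$, and a node of size $s\geq2$ is partitioned into children of sizes $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$. Both sizes lie in $[s/3,2s/3]$. Every node $X$ gets a pool $P_X$ of items, starting with $P_{\agents}=\items$. If $X$ has children $Y$ and $Y'$, we obtain $P_Y$ by applying Lemma~\ref{lem:split} to $P_X$, with $t=|Y|/|X|$, with fresh randomness, and with only the valuations of the agents in $X$. We set $P_{Y'}=P_X\setminus P_Y$. Finally, $A_k=P_{\{k\}}$.

Given the pool of a node $Y$ that contains $k$, each of its items reaches $k$ with probability $1/|Y|$. In particular, the lottery implements equal division. Moreover, if $Y$ is either child of $X$ and $v$ belongs to an agent in $X$, then
\begin{equation}\label{eq:step}
\left|\frac{v(P_Y)}{|Y|}-\frac{v(P_X)}{|X|}\right|\leq\frac{K\sqrt{d|X|}}{|Y|}\leq 3K\sqrt{\frac{d}{|X|}}.
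\end{equation}

Tell agent $i$ the pools of all nodes that contain her. For $k\neq i$, let $Y$ be the largest node that contains $k$ but not $i$. For $k=i$, let $Y=\{i\}$. Agent $i$ can deduce $P_Y$, and the randomness used to divide $P_Y$ further is independent of what she is told. Hence, her conditional expectation of $v(A_k)$ is $v(P_Y)/|Y|$. All proper ancestors of $Y$ contain $i$, so (\ref{eq:step}) applies to every step from the root to $Y$. These ancestors have size at least $2$, and their sizes grow by a factor of at least $3/2$ towards the root. Therefore,
\[
\left|\frac{v(P_Y)}{|Y|}-\frac{v(\items)}{n}\right|\leq 3K\sqrt{d/2}\,\sum_{j\geq0}(2/3)^{j/2}\leq12K\sqrt d.\qedhere
\]
\end{proof}

The order $\sqrt d$ is optimal. With two groups and complete allocations, each bundle determines the other, and ex-post envy $\Omega(\sqrt d)$ can be unavoidable~\cite{MS22,D26}. For goods, a device from~\cite{MS22} turns the additive bound into one that needs no scaling.

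\begin{corollary}\label{cor:goods}
Suppose that each agent has at most $d$ non-negative additive valuations, with unbounded values. There is a polynomial-time mechanism that allocates all goods, is truthful in expectation and ex-ante envy-free, and has the following property. For every valuation $v$ of agent $i$ and every bundle $S$ she can get, some set $S'$ of $\bigO(\sqrt d)$ goods satisfies $v(S\cup S')\geq\E[v(A_k)\mid A_i=S]$ for all $k$.
\end{corollary}
\begin{proof}
Let $b=\lceil12K\sqrt{2d}\rceil$, and add worthless dummy goods so that $m\geq3bn$. For each valuation $v$, call its $3bn$ best goods {\em large} and the others {\em small}. Let $t$ be the least value of a large good. Replace $v$ by two valuations. The first counts large goods. The second is $v/t$ on small goods and $0$ on large ones (it is identically $0$ if $t=0$). Apply Theorem~\ref{thm:equal}. The assignment probabilities are $1/n$ whatever the reports, which gives truthfulness and ex-ante envy-freeness.

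Fix $k\neq i$ and let $\pi_g=\Pr[g\in A_k\mid A_i=S]$, which is zero on $S$. The sum of $\pi_g$ over large goods is at most $4b$. So, large goods contribute at most $v(S')$ to $\sum_g\pi_gv(g)$, where $S'$ consists of the $4b$ best goods outside $S$ (or all of them, if there are fewer). Small goods contribute at most the value of the small goods in $S$ plus $2bt$. As $S$ contains at least $2b$ large goods, this is at most $v(S)$.
\end{proof}

The next theorem shows that no comparable guarantee holds ex post. The idea of using about $n/2$ copies of each item comes from Manurangsi and Meka~\cite{MM25}.

\begin{theorem}\label{thm:lower}
For every $n\geq400$, there is an instance with item values in $\{0,1\}$ such that the following holds for every $t\in(0,1]$. Every lottery that implements $x_{kg}=t/n$ has an allocation in its support in which $v_i(A_k)-v_i(A_i)\geq\frac{t}{72}\sqrt{\lfloor n/400\rfloor}$ for some agents $i,k$.
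\end{theorem}
\begin{proof}
Let $r=\lfloor n/400\rfloor$. We first find vectors $w_1,\dots,w_n\in\{0,1\}^r$ such that
\begin{equation}\label{eq:kashin}
\frac1n\sum_i|\langle w_i,z\rangle|\geq\frac{\|z\|_2}{6}\qquad\text{for all }z\in\mathbb{R}^r.
\end{equation}
Draw them independently and uniformly. A uniform vector $w$ has the same distribution as $\one-w$. So, for a unit vector $z$, the triangle inequality and Khintchine's inequality give $\E|\langle w,z\rangle|\geq\frac12\E|\langle2w-\one,z\rangle|\geq\frac1{2\sqrt3}$. By the symmetrization and contraction inequalities~\cite{LT91}, with independent uniform signs $\sigma_i$,
\[
\E\sup_{\|z\|_2=1}\Bigl(\E|\langle w,z\rangle|-\frac1n\sum_i|\langle w_i,z\rangle|\Bigr)\leq\frac2n\,\E\Bigl\|\sum_i\sigma_iw_i\Bigr\|_2\leq2\sqrt{r/n}\leq\frac1{10}.
\]
Since $\frac1{2\sqrt3}-\frac1{10}>\frac16$, some choice satisfies (\ref{eq:kashin}).

The instance has $r$ types of items and $\lfloor n/2\rfloor$ copies of each. Agent $i$ values the types according to $w_i$. Consider an implementation, and let $c\geq0$ be the largest value of $v_i(A_k)-v_i(A_i)$ over all $i,k$ and its support. Each of these differences has mean zero, so its absolute value has mean at most $2c$. Hence, $\E|v_i(A_k)-v_i(A_\ell)|\leq4c$ for all $i,k,\ell$.

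Let $z_{kj}$ be the number of items of type $j$ in $A_k$. At least half of the agents hold no item of type $j$. Thus, $n^{-2}\sum_{k,\ell}|z_{kj}-z_{\ell j}|\geq n^{-1}\sum_kz_{kj}$, and the right-hand side has mean $\lfloor n/2\rfloor t/n\geq t/3$. Using (\ref{eq:kashin}) and $\|z\|_2\geq\|z\|_1/\sqrt r$, we obtain
\[
4c\geq\frac1{n^3}\sum_{i,k,\ell}\E|\langle w_i,z_k-z_\ell\rangle|\geq\frac1{6\sqrt r\,n^2}\sum_{k,\ell}\E\|z_k-z_\ell\|_1\geq\frac{t\sqrt r}{18}.\qedhere
\]
\end{proof}

\section{Implementing arbitrary fractional allocations with slack}\label{sec:main}
This section proves the main result.

\begin{theorem}\label{thm:main}
Let $\epsilon,\delta\in(0,1/2]$, and let $n$ agents have additive valuations with item values in $[-1,1]$. Every fractional allocation with slack $\epsilon$ is implemented by a lottery with interim error
\[
\bigO\Bigl(\epsilon^{-2}\log^3\frac{n}{\epsilon\delta}\Bigr).
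\]
Moreover, a polynomial-time algorithm outputs an allocation whose distribution is within total variation distance $\delta$ of this lottery.
\end{theorem}

The parameter $\delta$ matters only for sampling. For existence, one takes $\delta=1/2$.

The proof of Theorem~\ref{thm:equal} used that the error of a split is shared by all agents in a node. This fails when different agents have claims on different items, so we need another construction. We give each agent a random {\em territory}, which on average is slightly larger than her fractional bundle. Each territory on its own contains the items independently, and the territories are coupled so that one of them says little about the value of another (Section~\ref{sec:territories}). Each agent then selects a fractional bundle of the right value inside her territory, without looking at anything else (Section~\ref{sec:balance}). Both steps can fail with small probability. We remove the failures in a way that leaves all beliefs almost unchanged (Section~\ref{sec:core}).

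\subsection{Reducing the number of items}
Delete the items that $\x$ does not assign at all. Consider the polytope of non-negative matrices $\x'$ that have the same column sums as $\x$ and satisfy $v_i(x'_k)=v_i(x_k)$ for all $i,k$. A vertex has at most $m+n^2$ positive entries, and at least one in each column. So, at most $n^2$ of its columns have two or more positive entries. We write $\x$ as a convex combination of vertices, which takes polynomial time~\cite{GLS88}, draw a vertex accordingly, and tell it to all agents. It now suffices to implement that vertex.

Each agent rounds the items in which only she has a positive entry by Lemma~\ref{lem:systematic}, independently of everything else. This adds at most $3$ to her error for her own bundle, and nothing to her error for other bundles. Hence, we assume from now on that $m\leq n^2$.

Let $H$ be the smallest power of two that is at least $100n/(\epsilon\delta)$, and set
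\[
\gamma=\epsilon/4,\qquad D=\lceil22\gamma^{-1}\log_2H\rceil,\qquad L=(2D+58)\log_2H.
\]
Then $L=\bigO(\epsilon^{-1}\log^2H)$, $e^{-\gamma D}\leq H^{-22}$, and $e^{-L}\leq H^{-2D-58}$. Define
\[
y_{kg}=\frac{x_{kg}}{1-3\gamma}+\frac1n\Bigl(1-\sum_j\frac{x_{jg}}{1-3\gamma}\Bigr),\qquad q_{kg}=(1-\gamma)y_{kg},\qquad\theta_{kg}=\frac{x_{kg}}{(1-\gamma)q_{kg}}.
\]
We have $\sum_ky_{kg}=1$, and the slack gives $y_{kg}\geq\gamma/n$. Using also $1-3\gamma\leq(1-\gamma)^3$, we get
\begin{equation}\label{eq:params}
1/H\leq q_{kg}\leq1-1/H,\qquad\theta_{kg}\leq1-\gamma,\qquad\theta_{kg}\leq2Hx_{kg}.
\end{equation}

\subsection{Territories that reveal little}\label{sec:territories}
If items were placed in disjoint territories independently, an agent who sees unusually many items of some kind would infer that her competitors have unusually few. We cancel this inference with a positive correlation: within small blocks of similar items, two competitors will usually get the same number of items. To form the blocks, we use a familiar property of space-filling curves (cf.~\cite{PB89}). Diameters are taken in the maximum norm.

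\begin{lemma}\label{lem:curve}
Any finite family of points in $[-1,1]^2$ can be ordered, in polynomial time, so that the following holds. If $\Gamma_1,\Gamma_2,\dots$ are subfamilies and each precedes the next entirely, then $\sum_j\operatorname{diam}(\Gamma_j)^2\leq64$.
\end{lemma}
\begin{proof}
The Hilbert curve $h:[0,1]\to[-1,1]^2$ is onto, and it maps each interval $[a4^{-j},(a+1)4^{-j}]$ onto a square of side $2^{1-j}$. If $4^{-j-1}<|s-t|\leq4^{-j}$, then $s$ and $t$ lie in equal or adjacent intervals of this kind. So, $\|h(s)-h(t)\|_\infty^2\leq16\cdot4^{-j}\leq64|s-t|$. Choose a preimage of each point, the same one for equal points, and sort by preimages. The preimages of the subfamilies span intervals of total length at most $1$, which gives the bound. To compute the order, it suffices to follow the subdivision until no square contains two distinct points.
\end{proof}

In the next lemma, $u_{ik}$ is the linear function by which agent $i$ will assess the territory of agent $k$. We write $\tau_{kg}=\one[g\in T_k]$.

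\begin{lemma}\label{lem:territories}
Let $u_{ik}:\items\to[-1,1]$ be given for all $i\neq k$. There are random sets $T_1,\dots,T_n$, which can be sampled in polynomial time, and random variables $F_{ik}$ with the following properties.
\begin{enumerate}[(a)]
\item For each $k$, the indicators $\tau_{kg}$, $g\in\items$, are independent and have means $q_{kg}$.
\item The sets are pairwise disjoint with probability at least $1-2me^{-L}$.
\item $|F_{ik}|\leq4m$ always, and $|F_{ik}|\leq20L/\gamma$ with probability at least $1-4e^{-L}$.
\item $\E\bigl[\sum_gu_{ik}(g)(\tau_{kg}-q_{kg})-F_{ik}\bigm|T_i\bigr]=0$ for all $i\neq k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p=(1-\gamma)/2$, $\rho=p/(1-p)$, and $B=\lceil2L/\gamma^2\rceil$. Each item $g$ draws two agents from the distribution $(y_{kg})_k$, with all draws independent. Let $\Lambda$ denote the outcome of the draws, and let $d_{kg}\in\{0,1,2\}$ be the number of times that $g$ draws $k$. For $i\neq k$, let $E_{ik}=E_{ki}$ be the set of items that draw both $i$ and $k$.

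For each pair $i<k$, order $E_{ik}$ by applying Lemma~\ref{lem:curve} to the points $(u_{ik}(g),u_{ki}(g))$. Cut it into consecutive {\em blocks} of exactly $B$ items, leaving fewer than $B$ {\em loose} items. Given $\Lambda$, perform the following experiments independently.
\begin{itemize}
\item An item that draws $k$ twice joins $T_k$ with probability $2p$.
\item A loose item of $E_{ik}$ joins only $T_i$ with probability $p$, only $T_k$ with probability $p$, and neither otherwise.
\item For a block of $E_{ik}$, draw numbers $\nu_i$ and $\nu_k$ from the binomial distribution with parameters $B$ and $p$. With probability $\rho$ we use one draw for both, and otherwise we use independent draws. Shuffle the block uniformly. Its first $\nu_i$ items join $T_i$, and its last $\nu_k$ items join $T_k$.
\end{itemize}

{\bf (a).} A uniformly random subset of binomial size contains the items independently. So, for fixed $k$ and given $\Lambda$, the indicators $\tau_{kg}$ are independent with means $p\,d_{kg}$. This mean depends only on the draws of $g$. Hence, for fixed $k$,
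\begin{equation}\label{eq:indep}
\text{the pairs (draws of $g$, $\tau_{kg}$), $g\in\items$, are independent.}
\end{equation}
Also, $\E[\tau_{kg}]=2p\,y_{kg}=q_{kg}$.

{\bf (b).} An overlap requires a block with $\nu_i>B/2$ or $\nu_k>B/2$. By Hoeffding's inequality, each of these events has probability at most $e^{-B\gamma^2/2}\leq e^{-L}$. There are at most $m$ blocks.

{\bf (c).} Fix $i\neq k$ and write $u=u_{ik}$. For an item $g$ in a block of $E_{ik}$, let $\hat u(g)$ be the value of $u$ on the first item of that block, before shuffling. For a loose item, let $\hat u(g)=0$. Define
\[
G_j=\sum_{g\in E_{ik}}\bigl(u(g)-\hat u(g)\bigr)(\tau_{jg}-p)\quad\text{for }j\in\{i,k\},\qquad F_{ik}=G_k-\rho G_i.
\]
Clearly, $|F_{ik}|\leq4m$. By Lemma~\ref{lem:curve}, $\sum_{g\in E_{ik}}(u(g)-\hat u(g))^2\leq64B+B\leq195L/\gamma^2$. Given $\Lambda$, each $G_j$ is a sum of independent centered terms. So, Hoeffding's inequality gives $\Pr[|G_j|>10L/\gamma]\leq2e^{-L}$.

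{\bf (d).} We first condition on both $\Lambda$ and $T_i$. If $g\notin E_{ik}$, then $\tau_{kg}$ has conditional mean $p\,d_{kg}$, because either $g$ does not draw $k$ or its experiment does not involve $i$. In a block of $E_{ik}$, the shuffle is independent of $(\nu_i,\nu_k)$, so $\nu_k-pB$ has conditional mean $\rho(\nu_i-pB)$. Since $\hat u$ is constant on blocks and zero on loose items,
\[
\E\Bigl[\sum_{g\in E_{ik}}\hat u(g)(\tau_{kg}-p)\Bigm|\Lambda,T_i\Bigr]=\rho\sum_{g\in E_{ik}}\hat u(g)(\tau_{ig}-p).
\]
The sum on the left equals $\sum_{g\in E_{ik}}u(g)(\tau_{kg}-p)-G_k$. The sum on the right equals $\sum_{g\in E_{ik}}u(g)(\tau_{ig}-p)-G_i$, and $G_i$ is determined by $\Lambda$ and $T_i$. Therefore,
\begin{equation}\label{eq:phi}
\E\Bigl[\sum_gu(g)(\tau_{kg}-q_{kg})-F_{ik}\Bigm|\Lambda,T_i\Bigr]=\sum_gu(g)\,\phi_g,
\end{equation}
where
\[
\phi_g=p\,d_{kg}-q_{kg}+\rho\,\one[g\in E_{ik}]\,(\tau_{ig}-p).
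\]
We have $\E[\phi_g]=0$. Since $d_{ig}d_{kg}=\one[g\in E_{ik}]$ has mean $2y_{ig}y_{kg}$, we also have
\[
\E[\phi_g\tau_{ig}]=2p^2y_{ig}y_{kg}-4p^2y_{ig}y_{kg}+2\rho\,p(1-p)\,y_{ig}y_{kg}=0,
\]
by the choice of $\rho$. As $\tau_{ig}$ is binary, these two equalities give $\E[\phi_g\mid\tau_{ig}]=0$. The variable $\phi_g$ depends only on $\tau_{ig}$ and the draws of $g$. So, (\ref{eq:indep}) for agent $i$ yields $\E[\phi_g\mid T_i]=0$. Taking the expectation of (\ref{eq:phi}) given $T_i$ completes the proof.
\end{proof}

\subsection{Balancing an agent's own bundle}\label{sec:balance}
An agent will offset the randomness of her territory by scaling her claim on each class of similarly valued items up or down, as calibration estimators do in survey sampling~\cite{DS92}. This also affects the value of her bundle to the others. We choose the functions $u_{ik}$ so that they account for this effect.

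Let $J=\lceil2\log_2n\rceil$. The {\em classes} of agent $k$ are the $2J$ sets
\[
\{g:2^{-j-1}<\sigma v_k(g)\leq2^{-j}\},\qquad\sigma\in\{-1,1\},\quad 0\leq j<J.
\]
An item in no class has $|v_k(g)|\leq n^{-2}$. The {\em mass} of a class $C$ of agent $k$ is $\mu_C=\sum_{g\in C}x_{kg}$. The class is {\em heavy} if $\mu_C\geq\mu_0$, where $\mu_0=64L/\gamma^2$. For an item $g$ in a heavy class $C$ of agent $k$, and for any agent $i$, put
\[
a_{kg}=\frac{v_k(g)}{\sum_{h\in C}v_k(h)x_{kh}}\in(0,2/\mu_C],\qquad r_{ik}(g)=v_i(g)-a_{kg}\sum_{h\in C}v_i(h)x_{kh}.
\]
For all other items, put $r_{ik}(g)=v_i(g)$. Then $|r_{ik}(g)|\leq3$, and $r_{kk}$ vanishes on the heavy classes of $k$.

Draw territories by Lemma~\ref{lem:territories} with
\[
u_{ik}(g)=(1-\gamma)\,\theta_{kg}\,r_{ik}(g)/3.
\]
In addition, draw for each agent $k$ a {\em mask} $R_k\subseteq\items$ that contains each item with probability $1-\gamma$, with all these choices independent of each other and of everything else. The {\em signal} of agent $k$ is $W_k=(R_k,T_k\cap R_k)$. The masks will be needed in Section~\ref{sec:core}. Let
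\[
\Delta_{kg}=\theta_{kg}\one[g\in T_k\cap R_k]-x_{kg}.
\]
For fixed $k$, these variables are independent. They have mean zero, absolute value at most $1$, and variance at most $x_{kg}$. For a heavy class $C$ of agent $k$, let $s_C=\sum_{g\in C}a_{kg}\Delta_{kg}$. The fractional bundle selected by $k$ is
\[
z_{kg}=\begin{cases}(x_{kg}+\Delta_{kg})(1-s_C+a_{kg}\Delta_{kg})&\text{if $g$ is in a heavy class $C$ of $k$,}\\ x_{kg}+\Delta_{kg}&\text{otherwise.}\end{cases}
\]
The vector $z_k$ is determined by $W_k$ and vanishes outside $T_k$. In the first case, the second factor does not depend on $\Delta_{kg}$, has mean $1$, and has absolute value at most $1+m$. Together with (\ref{eq:params}), this gives
\begin{equation}\label{eq:z}
\E[z_{kg}]=x_{kg}\qquad\text{and}\qquad|z_{kg}|\leq(1+m)\theta_{kg}\leq H^3x_{kg}.
\end{equation}

\begin{lemma}\label{lem:good}
Let $c_0=60L/\gamma+42JL$. There are an event $\G$ with $\Pr[\G]\geq1-H^{-2D-55}$ and random variables $Z_{ik}$ such that the following hold for all $i,k\in\agents$.
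\begin{enumerate}[(a)]
\item $\E[Z_{ik}\mid W_i]=0$, and $|Z_{ik}|\leq15n^2$ always.
\item On $\G$, the territories are disjoint and $z_k\in[0,1-\gamma^2]^{\items}$.
\item On $\G$, we have $|v_i(z_k)-v_i(x_k)-Z_{ik}|\leq c_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $Z_{kk}=0$ and, for $i\neq k$, let $Z_{ik}=\sum_gr_{ik}(g)\Delta_{kg}-3F_{ik}$. Then $|Z_{ik}|\leq15m$. Averaging $Z_{ik}$ over the mask $R_k$ gives three times the expression in Lemma~\ref{lem:territories}(d). The mask $R_i$ is independent of everything else. So, $\E[Z_{ik}\mid T_i,R_i]=0$, which proves (a).

We use Bernstein's inequality in the following form. Consider a sum of independent centered variables in $[-1,1]$ whose variance is at most $V$, where $V\geq L$. Its absolute value exceeds $3\sqrt{VL}$ with probability at most $2e^{-L}$. Let $\G$ be the event that the territories are disjoint, that $|F_{ik}|\leq20L/\gamma$ for all $i\neq k$, and that, for every agent $k$,
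\begin{align}
\Bigl|\sum_gr_{kk}(g)\Delta_{kg}\Bigr|&\leq48L/\gamma,\label{eq:own}\\
\Bigl|\sum_{g\in C}f(g)\Delta_{kg}\Bigr|&\leq3\sqrt{\mu_CL}.\label{eq:class}
\end{align}
Here, $C$ ranges over the heavy classes of $k$, and $f$ ranges over the $n+2$ functions $1,v_1,\dots,v_n$, and $g\mapsto\mu_Ca_{kg}/2$.

The sum in (\ref{eq:own}) involves no heavy class, so its variance is at most $2\mu_0\sum_{j\geq0}4^{-j}+1\leq4\mu_0$. Note that $3\sqrt{4\mu_0L}=48L/\gamma$. The sum in (\ref{eq:class}) has variance at most $\mu_C$. Hence, each of these inequalities fails with probability at most $2e^{-L}$. With Lemma~\ref{lem:territories}(b) and (c), the probability that $\G$ fails is at most
\[
\bigl(2n^2+4n^2+2n+4nJ(n+2)\bigr)e^{-L}\leq H^3e^{-L}\leq H^{-2D-55}.
\]

Now assume that $\G$ holds. For a heavy class $C$, inequality (\ref{eq:class}) gives $|s_C|\leq6\sqrt{L/\mu_C}\leq3\gamma/4$. Also, $|a_{kg}\Delta_{kg}|\leq2/\mu_C\leq\gamma/4$. Since $0\leq x_{kg}+\Delta_{kg}\leq\theta_{kg}\leq1-\gamma$, statement (b) follows.

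For (c), expanding the definition of $z_k$ gives
\begin{align*}
v_i(z_k)-v_i(x_k)={}&\sum_gr_{ik}(g)\Delta_{kg}\\
&+\sum_{C\text{ heavy}}\Bigl(-s_C\sum_{g\in C}v_i(g)\Delta_{kg}+\sum_{g\in C}v_i(g)\,a_{kg}\Delta_{kg}(x_{kg}+\Delta_{kg})\Bigr).
\end{align*}
By (\ref{eq:class}), the first term in the parentheses has absolute value at most $18L$. The second has absolute value at most $(2/\mu_C)(\mu_C+3\sqrt{\mu_CL})\leq3$. So, the second line contributes at most $42JL$. The sum in the first line differs from $Z_{ik}$ by $3|F_{ik}|\leq60L/\gamma$ if $i\neq k$, and by at most $48L/\gamma$ if $i=k$.
\end{proof}

\subsection{From most signals to all signals}\label{sec:core}
It is not enough to condition on $\G$. Some rare signals may make $\G$ unlikely, and conditioning would then distort the beliefs of the agent who receives them. Excluding these signals distorts the beliefs attached to further signals of other agents, and so on. In general, such a cascade can exclude everything, as in Rubinstein's electronic mail game~\cite{R89}. We need an event that is {\em evident} in the sense of Monderer and Samet~\cite{MS89}: whenever it occurs, every agent is almost sure that it does. The masks guarantee that one exists.

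We use hypercontractivity for product spaces~\cite[Theorem~10.21]{O14}. If $f$ is a polynomial of degree at most $D$ in independent bits, each of which takes both values with probability at least $1/H$, then $\|f\|_4\leq(\sqrt3H^{1/4})^D\|f\|_2$. In particular, $\|f\|_4\leq H^{D/2}\|f\|_2$. The next lemma follows by the usual argument for small-set expansion. Let $\alpha=H^{-10}$.

\begin{lemma}\label{lem:expansion}
Let $\mathcal E$ be an event determined by the signals of the agents other than $i$, and suppose that $\beta=\Pr[\mathcal E]\leq H^{-2D-44}$. Then the probability that $\Pr[\mathcal E\mid W_i]>\alpha$ is at most $\beta/(2n)$.
\end{lemma}
\begin{proof}
Let $f(T_i)=\Pr[\mathcal E\mid T_i]$. This function has values in $[0,1]$ and mean $\beta$. Since $R_i$ is independent of the pair $(T_i,\mathcal E)$, we have $\Pr[\mathcal E\mid W_i]=\E[f(T_i)\mid W_i]$.

By Lemma~\ref{lem:territories}(a), $T_i$ has a product distribution. Write $f=\sum_{S\subseteq\items}\hat f(S)\chi_S$, where $\chi_S$ is the product of the standardized indicators $\tau_{ig}$, $g\in S$. Conditioning on $W_i$ keeps exactly the terms with $S\subseteq R_i$. Hence,
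\[
\E\bigl[\Pr[\mathcal E\mid W_i]^2\bigr]=\sum_S(1-\gamma)^{|S|}\hat f(S)^2\leq\|f_{\leq D}\|_2^2+e^{-\gamma D}\beta,
\]
where $f_{\leq D}$ consists of the terms with $|S|\leq D$. H\"older's inequality, hypercontractivity, and (\ref{eq:params}) give
\[
\|f_{\leq D}\|_2^2=\E[f\cdot f_{\leq D}]\leq\|f\|_{4/3}\|f_{\leq D}\|_4\leq\beta^{3/4}H^{D/2}\|f_{\leq D}\|_2.
\]
So, $\|f_{\leq D}\|_2^2\leq H^D\beta^{3/2}\leq H^{-22}\beta$, and the second moment above is at most $2H^{-22}\beta$. By Markov's inequality, the probability in question is at most $2H^{-2}\beta\leq\beta/(2n)$.
\end{proof}

\begin{lemma}\label{lem:core}
There is an event $\G^*\subseteq\G$ with $\Pr[\G^*]\geq1-2\alpha$ such that $\Pr[\G^*\mid W_i=w]\geq1-2\alpha$ for every agent $i$ and every value $w$ that $W_i$ takes with positive probability on $\G^*$.
\end{lemma}
\begin{proof}
For each agent $i$, define sets of signals of positive probability by
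\begin{align*}
\B_i^0&=\{w:\Pr[\text{not }\G\mid W_i=w]>\alpha\},\\
\B_i^{t+1}&=\B_i^0\cup\{w:\Pr[W_j\in\B_j^t\text{ for some }j\neq i\mid W_i=w]>\alpha\}.
\end{align*}
Let $b=H^{-2D-45}$. By Markov's inequality, $\Pr[W_i\in\B_i^0]\leq b$. We claim that $\Pr[W_i\in\B_i^t]\leq2b$ for all $i$ and $t$. If this holds for $t$, then the event in the definition of $\B_i^{t+1}$ has probability at most $2nb\leq H^{-2D-44}$. Lemma~\ref{lem:expansion} gives $\Pr[W_i\in\B_i^{t+1}]\leq b+b$, which proves the claim.

By induction, the sets increase with $t$. As there are finitely many signals, they stabilize at sets $\B_i$. Let $\G^*$ be the event that $\G$ holds and $W_i\notin\B_i$ for all $i$. It fails with probability at most $H^{-2D-55}+2nb\leq2\alpha$. Given $W_i=w\notin\B_i$, it can fail only if $\G$ fails or $W_j\in\B_j$ for some $j\neq i$. Since the sets have stabilized, each of these two events has conditional probability at most $\alpha$.
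\end{proof}

\subsection{The lottery}
We can now put the parts together.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Draw the territories and masks conditionally on $\G^*$, and write $\E^*$ for the resulting expectation. We will use the following fact twice. If $|Y|\leq M$, then conditioning on an event of probability at least $1-2\alpha$ changes the mean of $Y$ by at most $4\alpha M$.

First, we restore the assignment probabilities. By (\ref{eq:z}), $|\E^*[z_{kg}]-x_{kg}|\leq4H^{-7}x_{kg}$. So, there are constants $\lambda_{kg}$ with $|\lambda_{kg}-1|\leq H^{-6}$ such that $z'_{kg}=\lambda_{kg}z_{kg}$ satisfies $\E^*[z'_{kg}]=x_{kg}$. Since $H^{-6}\leq\gamma^2$, Lemma~\ref{lem:good}(b) gives $z'_k\in[0,1]^{\items}$. Also, $\|z'_k-z_k\|_1\leq mH^{-6}\leq1$.

Each agent $k$ obtains $A_k$ from $z'_k$ by systematic sampling for $v_k$, with her own independent offset $U_k$. Then $A_k\subseteq T_k$, so the bundles are disjoint. By Lemma~\ref{lem:systematic}, the lottery implements $\x$.

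To bound the interim error, tell agent $i$ her signal $W_i=w$ and her offset $U_i$. These determine $A_i$. Apply the fact above to the distribution conditioned on $W_i=w$. By Lemmas~\ref{lem:good}(a) and~\ref{lem:core}, we get $|\E^*[Z_{ik}\mid W_i=w]|\leq60\alpha n^2\leq1$. Lemma~\ref{lem:good}(c) holds throughout $\G^*$, so
\[
\bigl|\E^*[v_i(z'_k)\mid W_i=w]-v_i(x_k)\bigr|\leq c_0+2.
\]
For $k\neq i$, the conditional expectation of $v_i(A_k)$ equals that of $v_i(z'_k)$, because the offsets are independent of each other and of the signals. For $k=i$, the two differ by at most $3$, by Lemma~\ref{lem:systematic}. Hence, the interim error is at most
\[
c_0+5=\bigO(L/\gamma+L\log n)=\bigO(\epsilon^{-2}\log^3H).
\]

Finally, the algorithm omits the conditioning and the factors $\lambda_{kg}$. It draws the territories and masks and computes the vectors $z_k$. If the territories overlap or some $z_{kg}$ is outside $[0,1]$, it allocates nothing. Otherwise, it rounds each $z_k$ by systematic sampling. This takes polynomial time. By Lemmas~\ref{lem:core} and~\ref{lem:systematic}, the total variation distance from the lottery is at most $2\alpha+nm^2H^{-6}\leq1/H\leq\delta$.
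\end{proof}

\section{Interim envy-freeness vs.\ incentives and efficiency}\label{sec:apps}
Multiplying a fractional allocation by $1-\epsilon$ creates slack $\epsilon$ and preserves every comparison between expected values. So, Theorem~\ref{thm:main} transfers results on divisible items to the interim setting, provided that items may be discarded.

A {\em fractional rule} maps reported additive valuations to a fractional allocation. It is {\em truthful} if no agent can increase her value by misreporting. In the next statement, valuations need not be bounded, and the errors of agent $i$ are measured in units of $\max_g|v_i(g)|$.

\begin{corollary}\label{cor:mech}
Let $\epsilon\in(0,1/2]$, and suppose that items may be left unallocated. There is $c=\bigO(\epsilon^{-2}\log^3(n/\epsilon))$ such that every envy-free fractional rule has a corresponding randomized mechanism with the following properties.
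\begin{enumerate}[(a)]
\item It is ex-ante envy-free and $2c$-iEF.
\item Each agent's expected value is exactly $1-\epsilon$ times her value under the rule, and her realized value is always within $c$ of this amount.
\item If the rule is truthful, the mechanism is truthful in expectation.
\end{enumerate}
In particular, for non-negative and non-zero additive valuations, there is a truthful-in-expectation mechanism that satisfies (a) and gives each agent, in expectation, at least a $(1-\epsilon)/e$ fraction of her value in a fractional allocation of maximum Nash welfare.
\end{corollary}
\begin{proof}
Let $\x$ be the output of the rule. Scale each reported valuation to $[-1,1]$, and implement $(1-\epsilon)\x$ by the lottery of Theorem~\ref{thm:main} with $\delta=1/2$. This gives (a) and (b). Under any reports, the true expected value of agent $i$ is $(1-\epsilon)v_i(x_i)$, which gives (c). For the last claim, use the Partial Allocation rule of Cole, Gkatzelis, and Goel~\cite{CGG13}. They prove that it is truthful, that it is envy-free for additive valuations, and that it gives each agent at least a $1/e$ fraction of her value in a fractional allocation of maximum Nash welfare.
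\end{proof}

We turn to welfare maximization. The utilitarian and egalitarian social welfare of an allocation are $\sum_iv_i(A_i)$ and $\min_iv_i(A_i)$. For complete allocations, it is NP-hard to decide whether an exactly iEF lottery exists, even with two agents~\cite{CKK25}. After relaxing iEF, we can compete with the best ex-ante envy-free lottery, and hence with every iEF lottery.

\begin{corollary}\label{cor:welfare}
Let item values lie in $[0,1]$, let $\epsilon,\delta\in(0,1/2]$, and let $c$ be the error bound of Theorem~\ref{thm:main}. Let $\mathrm{OPT}_{\sf U}$ and $\mathrm{OPT}_{\sf E}$ be the largest expected utilitarian and egalitarian social welfare of an ex-ante envy-free lottery. There is a $2c$-iEF lottery with expected utilitarian social welfare at least $(1-\epsilon)\mathrm{OPT}_{\sf U}$. There is also a $2c$-iEF lottery whose egalitarian social welfare is always at least $(1-\epsilon)\mathrm{OPT}_{\sf E}-c$. Both may leave items unallocated, and both can be sampled in polynomial time up to total variation distance $\delta$.
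\end{corollary}
\begin{proof}
An ex-ante envy-free lottery implements an envy-free fractional allocation $\x$. Its expected utilitarian social welfare is $\sum_iv_i(x_i)$, and its expected egalitarian social welfare is at most $\min_iv_i(x_i)$. Either quantity can be maximized over envy-free fractional allocations by a linear program of polynomial size. Apply Theorem~\ref{thm:main} to $1-\epsilon$ times an optimal solution.
\end{proof}

\section{Open problems}
The main question that we leave open is whether slack is needed. Does every fractional allocation have an implementation with polylogarithmic, or even constant, interim error? Theorem~\ref{thm:equal} answers this for equal division. Our general construction uses unassigned items in the blocks, in the balancing step, and in the masks. Removing them would matter especially for chores, which usually cannot be discarded. We know of no lower bound on the interim error that grows with $n$.

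The lottery of Theorem~\ref{thm:main} is defined through the event $\G^*$, which we do not know how to recognize efficiently. As a result, our polynomial-time sampler only approximates it, and the exact guarantees of Corollary~\ref{cor:mech} are existence statements. Can they be achieved in polynomial time, as those of Corollary~\ref{cor:goods} are? Finally, we have not tried to optimize the constant in Corollary~\ref{cor:goods}. Is there a truthful-in-expectation mechanism that allocates all goods and is interim envy-free up to a single good, for any number of agents?

\end{document}
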